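# On a Second-Order Berry-Esséen Theorem for Transition Density Estimation in Markov Sequences without Mixing

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\{X_i\}$ be a time-homogeneous Markov sequence in $R^d$ whose transition density is positive and Hölder continuous near one point $(x,y)$. No stationarity, mixing or recurrence is assumed. In the kernel estimate of the transition density we give weight $1/2$ to the last few transitions that start near $x$, and we correct the studentized estimate for skewness. We bound the error of the normal approximation, integrated over any interval of length at most one. Apart from logarithmic factors and a bias term, it is of the order of the reciprocal of the effective sample size, which is the square of the Berry-Esséen order. After a small random perturbation, nearly the same rate holds without integration. Examples show that this power of the sample size is optimal and that no other fixed weight in $[0,1]$ attains it.

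*Key words:* Transition density, Berry-Esséen theorem, second-order accuracy, optional stopping, Stein's method.

*AMS Subject Classification No.:* Primary 62G07; Secondary 60F05, 62M05.

## 1. Introduction

Kernel estimates for Markov sequences were shown to be asymptotically normal by Roussas (1969) under Doeblin's condition, and by Rosenblatt (1970) and Yakowitz (1985) under the weaker condition $G_2$. A stationary sequence with transition operator $P$ satisfies $G_2$ if, for some $k$ and some $\varrho<1$,

$$\|P^k\varphi\|_2\le \varrho\|\varphi\|_2\quad\text{whenever } E\varphi(X_0)=0. \tag{1.1}$$

Prakasa Rao (1977) obtained a rate of convergence for the stationary density under Doeblin's condition. Basu and Sahoo (1998) treated the transition density under $G_2$ and gave the rate $n^{-1/10+\tau}$ at bandwidth $n^{-1/5}$.

Two questions lie behind this work. How accurate can a normal confidence limit for the transition density be? How much must be known about the long-run behaviour of the sequence?

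Later authors have treated these questions separately. On accuracy, Hall (1991) gave Edgeworth expansions for kernel estimates from independent samples. Sharp rates and expansions for Markov sums are known under moment conditions on return times (Bolthausen 1982, Malinovskii 1987, Bertail and Clémençon 2004) or under a spectral gap (Hervé and Pène 2010). The martingale expansions of Mykland (1993) require the quadratic variation to concentrate. On weaker assumptions, Karlsen and Tjøstheim (2001) proved asymptotic normality for null recurrent sequences whose return times have regularly varying tails. Duffy (2017) proved it uniformly in the root of a linear autoregressive regressor. These two results give no rate for the normal approximation.

We show that second-order accuracy needs no assumption on long-run behaviour. Suppose only that the sequence is time-homogeneous and that its transition density is positive and Hölder of order $\beta\le1$ near $(x,y)$. Let $\lambda$ stand for the effective sample size at bandwidth $h$. It is random and need not concentrate. The Berry-Esséen order is $\lambda^{-1/2}$. For a corrected studentized estimate, Theorem 4.1 bounds the integrated error by the mean of a quantity of the form

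$$\min\{1,\ \lambda^{-1}+\text{bias in standard units}\},$$

up to a power of $\log(1/h)$. The constants depend only on the kernels and on the density near $(x,y)$. Thus one bound covers ergodic, nearly reducible, null recurrent and transient sequences.

The usual skewness correction is not enough for this. The transitions from $x$ influence how often $x$ is seen again, and this produces a further error of order $\lambda^{-1/2}$ that depends on the whole unknown transition law. We find that this error disappears when the last few transitions from near $x$ are counted with weight one half.

The closest precedents known to us are in sequential analysis. Cox (1953) added $1/2$ to a Poisson count to pass between direct and inverse sampling. Woodroofe (1986) and Woodroofe and Keener (1987) obtained expansions after optional stopping, with terms that depend on a given regular boundary. Our correction does not use the stopping rule.

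Section 2 gives the assumptions and the statistic. Section 3 proves the underlying theorem for stopped sums of bounded independent variables. Section 4 applies it to the transition density. Section 5 treats the $G_2$ case and sharpness, and Section 6 contains some remarks. The symbol $\ll$ denotes inequality up to a constant factor. The letter $A$ denotes absolute constants that may change from line to line.

## 2. The Markov Assumption and the Estimation of the Transition Density

Let $X_0,X_1,\dots$ be a Markov sequence in $R^d$ with transition kernel $P$ and any initial law. Fix $x$ and $y$.

**Assumption.** There are positive constants $r_0,a_1,a_2,a_3$ and $\beta\le1$ with the following property. For $|u-x|\le r_0$, the restriction of $P(u,\cdot)$ to the ball $|u'-y|\le r_0$ has a density satisfying

$$a_1\le p(u'|u)\le a_2,\qquad |p(u'|u)-p(y|x)|\le a_3(|u-x|+|u'-y|)^\beta. \tag{2.1}$$

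Put $\theta=p(y|x)$. Let $K$ and $L$ be measurable functions vanishing outside the unit ball, where $0\le K\le1$ and $L$ is a bounded probability density. For $0<h\le\min(r_0/2,1/4)$ put

$$K_i=K\big((X_{i-1}-x)/h\big),\qquad L_i=L\big((X_i-y)/h\big),\qquad \ell=\lceil\log^2(1/h)\rceil .$$

Call step $i$ *local* if $|X_{i-1}-x|\le h$. Call a local step a *hit* if also $|X_i-y|\le h$. Let $N_n$ be the number of local steps among $1,\dots,n$, and let $N_n^*=\sum_{i\le n}K_i^2$. The effective sample size is $h^dN_n^*$.

Put $w_i=1/2$ for the last $\ell$ local steps up to time $n$ (for all of them if $N_n<\ell$), and $w_i=1$ otherwise. The estimate of $\theta$ is

$$\tilde p_n=\frac{\sum_{i\le n} w_iK_iL_i}{h^d\sum_{i\le n} w_iK_i}. \tag{2.2}$$

For skewness we use the transformation of Hall (1992):

$$\Psi(s,v,z)=t+\frac{\kappa}{6}(2t^2+1)+\frac{\kappa^2t^3}{27},\qquad t=\frac{s}{\sqrt v},\quad\kappa=\frac z{v^{3/2}}, \tag{2.3}$$

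with $\Psi=0$ if $v\le0$. It is increasing in $t$, with derivative $(1+\kappa t/3)^2$. Our statistic is

$$T_n=\Psi\Big(\sum_{i\le n}w_iK_i(L_i-h^d\theta),\ \sum_{i\le n}K_i^2L_i^2,\ \sum_{i\le n}K_i^3L_i^3\Big). \tag{2.4}$$

Here $t$ is $\tilde p_n-\theta$ divided by its estimated standard error.

For a random variable $T$ define

$$\Delta(T)=\sup_{a<b\le a+1}\Big|\int_a^b\{P[T\le t]-\Phi(t)\}\,dt\Big|, \tag{2.5}$$

where $\Phi$ is the standard normal distribution function. The integral of $P[T\le t]$ equals $E[(b-T)^+-(a-T)^+]$. Hence $\Delta\le1$ and

$$|\Delta(T)-\Delta(T')|\le E\min(1,|T-T'|). \tag{2.6}$$

Also, $\Delta$ of a mixture of laws is at most the average of their values of $\Delta$.

**LEMMA 2.1.** *We have $\sup_t|P[T\le t]-\Phi(t)|\le2\Delta(T)^{1/2}$. If $\zeta$ is standard normal and independent of $T$, then for $0<\rho\le1$*

$$\sup_t\Big|P\Big[\frac{T+\rho\zeta}{\sqrt{1+\rho^2}}\le t\Big]-\Phi(t)\Big|\le\frac{2\Delta(T)}{\rho}. \tag{2.7}$$

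PROOF. Averaging over $[t,t+\rho]$ and over $[t-\rho,t]$ gives $|P[T\le t]-\Phi(t)|\le\rho+\Delta/\rho$. Optimizing in $\rho$ proves the first claim.

For the second, write $\zeta$ as the product of a uniform variable on $[-1,1]$ and an independent $\chi_3$ variable $R$. Compare $T+\rho\zeta$ with the same sum in which $T$ is standard normal. Given $R$, their distribution functions differ by an average of $P[T\le\cdot]-\Phi$ over an interval of length $2\rho R$. This is at most $\Delta\{1+(2\rho R)^{-1}\}$ in absolute value, and $ER^{-1}<1$. ∎

## 3. Speed of Convergence to Normality of Stopped Sums

Let $\omega,\omega_1,\omega_2,\dots$ be independent and identically distributed. Let $\mathcal A$ be a measurable family of finite sequences that contains the empty sequence and is closed under permuting and deleting terms. We call

$$N=\sup\{k:(\omega_1,\dots,\omega_k)\in\mathcal A\}$$

a *hereditary index*. Then $N+1$ is a stopping time. The main example is the largest $k$ with $\tau(\omega_1)+\dots+\tau(\omega_k)\le n$, where $\tau$ takes values in $[0,\infty]$. All implied constants in this section are absolute.

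**THEOREM 3.1.** *Let $N$ be a hereditary index with $m=E(N+1)<\infty$. Let $\xi,v,\gamma$ be functions of $\omega$ with $|\xi|\le1$, $|\gamma|\le v\le1$ and $\sigma^2=Ev>0$. Let $S,V,\Gamma$ be their sums over $\omega_1,\dots,\omega_N$. Put $\lambda=m\sigma^2$ and*

$$\delta=\frac{\sqrt m\,|E\xi|}{\sigma}+\frac{|E\xi^2-\sigma^2|}{\sigma^2}+\Big(\frac{|E\xi^3-E\gamma|+|E\xi v-E\gamma|}{\sigma^2}\Big)^2 .$$

*If $\hat S,\hat V,\hat\Gamma$ are random variables with $|\hat V-V|\le2$ and $|\hat\Gamma-\Gamma|\le2$, then*

$$\Delta\big(\Psi(\hat S,\hat V,\hat\Gamma)\big)\ll\frac{\log^A(2+\lambda)}{\lambda}+\delta+E\min\big(1,|\hat S-S-\tfrac12\xi_{N+1}|\big). \tag{3.1}$$

If $E\xi=0$, $v=\xi^2$, $\gamma=\xi^3$ and $\hat S=S+\xi_{N+1}/2$, only the first term remains.

Since $\Delta\le1$, we may assume in the proof that $\lambda\ge2$ and $\delta\le1/2$. We do so in the four lemmas below. Write

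$$\Lambda=\log(2+\lambda),\quad U=V+1,\quad W=\frac S{\sqrt U},\quad \kappa=\frac{\Gamma}{U^{3/2}},\quad Q=\sum_{j\le N}\xi_j^2,$$

$$Z=1+|W|+\sqrt{U/\lambda}+\frac{|V-N\sigma^2|+|Q-NE\xi^2|+|\Gamma-NE\gamma|}{\sqrt U}.$$

Note that $|\kappa|\le U^{-1/2}$ and $|E\xi|\le\delta\sigma^2/\sqrt\lambda$.

**LEMMA 3.1.** *For integers $j,k\ge1$ and real $u,t>0$:*

*(a) $P[N<k]\le k/m$ and $P[N\ge3mj]\le2^{-j}$;*

*(b) $P[U<u]\le u/\lambda$ and $EU\le2\lambda$;*

*(c) $P[Z>t]\ll e^{-t/A}$.*

*Part (a) holds for every hereditary index with $m<\infty$.*

PROOF. Parts (a) and (b) use a block argument like that of Bollobás and Thomason (1987). For (b) we may take $u>1$. Cut the sequence into consecutive blocks, each ending when its sum of $v$ first reaches $u-1$. The blocks are independent and identically distributed. By Wald's identity their mean length is at most $u/\sigma^2$.

Let $q$ be the probability that a block is not in $\mathcal A$. If $U<u$, the first block is not in $\mathcal A$, so $P[U<u]\le q$. By heredity, $N+1$ occurs no later than the end of the first block not in $\mathcal A$. Wald's identity gives $m\le u/(\sigma^2q)$, so $q\le u/\lambda$. It also gives $EV\le\lambda$. This proves (b).

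Blocks of fixed length $k$ give $P[N<k]\le k/m$ in the same way. They also give $P[N\ge jk]\le P[N\ge k]^j$. Taking $k=\lceil2m\rceil$ and using Markov's inequality proves (a).

For (c), let $\eta$ be any of $\xi,v,\xi^2,\gamma$ minus its mean, and let $M=\sum_{j\le N}\eta_j$. Then $|\eta|\le2$ and $E\eta^2\le2\sigma^2$. For $|c|\le1/4$,

$$Ee^{2c\eta}\le e^{8c^2\sigma^2},\qquad Ee^{-16c^2v}\le e^{-8c^2\sigma^2}.$$

Thus $Ee^{c\eta-8c^2v}\le1$ by the Cauchy-Schwarz inequality. The maximal inequality for positive supermartingales gives

$$P[\,|cM|-8c^2V\ge t]\le2e^{-t}.$$

On $E_j=\{4^j\le U<4^{j+1}\}$, $j\ge0$, use $c=2^{-j-2}$. We obtain

$$P[E_j,\ |M|/\sqrt U\ge4t+8]\le\min(2e^{-t},P[E_j])\le(2e^{-t}P[E_j])^{1/2}.$$

By (b), $P[E_j]\le\min(4^{j+1}/\lambda,\,2\lambda/4^j)$, so $\sum_jP[E_j]^{1/2}\ll1$. Hence $|M|/\sqrt U$ has an exponential tail.

Let $Z_0$ be one plus the sum of these four ratios. Since $|U-N\sigma^2|\le Z_0\sqrt U$, we have

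$$\sqrt U\le\sigma\sqrt N+Z_0,\qquad N|E\xi|/\sqrt U\le(\sqrt U+Z_0)/\sqrt\lambda .$$

Therefore $Z\ll Z_0+\sqrt{N/m}$, and (c) follows from (a). ∎

By (b), $EU^{-1}\ll\Lambda/\lambda$. By (c), for each fixed $p$ the event that $Z$ exceeds a suitable multiple of $\Lambda$ contributes $O(1/\lambda)$ to $EZ^p$. Hence

$$EZ^p\ll1,\qquad E[Z^p/U]\ll\Lambda^{p+1}/\lambda . \tag{3.2}$$

The definitions of $Z$ and $\delta$ also give

$$\begin{aligned}
(N+1)\sigma^2&=U+O(Z\sqrt U),\qquad (N+1)|E\xi|\ll\delta Z^2\sqrt U,\\
(N+1)E\xi^2,\ \ Q&=U+O(Z\sqrt U+\delta ZU),\\
(N+1)E\xi^3,\ \ (N+1)E\xi v,\ \ (N+1)E\xi(v-\sigma^2)&=\Gamma+O(Z\sqrt U+\sqrt\delta\,ZU).
\end{aligned} \tag{3.3}$$

The next identity expresses the whole effect of stopping through one term. Put $y_j=(\xi_j,v_j,\gamma_j)$ and $Y_k=(0,1,0)+y_1+\dots+y_k$. Write $Y=Y_N=(S,U,\Gamma)$ and $Y^+=Y_{N+1}$. Primes on $\xi$, $\eta$ and $y$ refer to an independent copy $\omega'$ of $\omega$.

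**LEMMA 3.2.** *Let $\eta$ be a function of $\omega$ with $|\eta|\le1$, and let $M=\sum_{j\le N}\eta_j$. Let $G(s,u,z)$ be measurable and of polynomial growth on $u\ge1$. Then*

$$E[MG(Y)]=E[(N+1)\eta'G(Y+y')]-E[\eta_{N+1}H], \tag{3.4}$$

*where*

$$H=G(Y^+)+\sum_{i\le N}\{G(Y^+)-G(Y^+-y_i)\}.$$

PROOF. The indicator $I_k$ of $\{N\ge k\}$ is a symmetric function of $\omega_1,\dots,\omega_k$. Put $M_k=\eta_1+\dots+\eta_k$ and

$$H_k=(k+1)G(Y_{k+1})-\sum_{i\le k}G(Y_{k+1}-y_i).$$

Replacing $\omega_{k+1}$ by $\omega'$ and exchanging $\omega_i$ with $\omega_k$ gives

$$E[\eta_{k+1}H_kI_k]=E\big[\eta'\{(k+1)G(Y_k+y')-kG(Y_{k-1}+y')\}I_k\big].$$

Exchanging $\omega_i$ with $\omega_{k+1}$ gives

$$E[\eta_{k+1}H_kI_{k+1}]=E\big[\{M_{k+1}G(Y_{k+1})-M_kG(Y_k)\}I_{k+1}\big].$$

Sum over $k\ge0$. The sums converge absolutely by Lemma 3.1(a). The right sides telescope to $E[(N+1)\eta'G(Y+y')]$ and $E[MG(Y)]$ respectively. The left sides differ by $E[\eta_{N+1}H_N]$. ∎

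All arguments of $G$ in (3.4) lie in the box

$$\mathcal B=\{|s-S|\le2,\ |u-U|\le1,\ u\ge1,\ |z-\Gamma|\le2\}.$$

On $\mathcal B$, and also if we allow $|s-S|\le3$,

$$U/2\le u\le2U,\qquad |z|\ll U,\qquad |s/\sqrt u-W|\ll Z/\sqrt U. \tag{3.5}$$

Write $\langle\varphi\rangle$ for the supremum of $|\varphi|$ over the points of $\mathcal B$ where it is defined. Subscripts on $G$ denote partial derivatives, evaluated at $Y$ unless stated otherwise.

Suppose that $G$ is $C^1$ and that $G_s$ is locally Lipschitz in $s$. Put $D_G=\langle G_{ss}\rangle+\langle G_u\rangle+\langle G_z\rangle$. Taylor's formula, applied first in $s$ and then in $(u,z)$, gives

$$|G(Y+y')-G-\xi'G_s|\le\{\xi'^2+v(\omega')\}D_G,\qquad |H|\le\langle G\rangle+|S|\langle G_s\rangle+(Q+V)D_G .$$

By (3.3) and (3.4),

$$\big|E[MG]-E[(N+1)\{(E\eta)G+(E\eta\xi)G_s\}]\big|\ll E\big[Z\{\langle G\rangle+\sqrt U\langle G_s\rangle+UD_G\}\big]. \tag{3.6}$$

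We first deduce a weighted concentration inequality. The choice of test function follows the concentration approach to Stein's method (see Chen, Goldstein and Shao 2011).

**LEMMA 3.3.** *For every real $a$ and every $r\ge1$,*

$$B(r):=E\big[U^{-1/2}1\{|W-a|\le r/\sqrt U\}\big]\ll(r+\Lambda)\Lambda^3/\lambda .$$

PROOF. Let $\varphi$ be odd, with $\varphi'=1$ on $[-1,1]$, $\varphi'=0$ outside $[-2,2]$, and $\varphi'$ linear in between. Apply (3.6) with $\eta=\xi$ and

$$G=ru^{-3/2}\varphi\big((s-a\sqrt u)/r\big).$$

At points of $\mathcal B$ where $\varphi'\ne0$, (3.5) gives $|a|\ll rZ$. Hence

$$\langle G\rangle\ll rU^{-3/2},\qquad\langle G_s\rangle\ll U^{-3/2},\qquad\langle G_u\rangle\ll rZU^{-2},$$

$$\langle G_{ss}\rangle\ll r^{-1}U^{-3/2}1\{|W-a|\le(3r+AZ)/\sqrt U\}.$$

By (3.3), both $SG$ and $(N+1)(E\xi)G$ are $O(rZ^2/U)$. Since $G_s\ge0$ and $E\xi^2\ge\sigma^2/2$,

$$(N+1)(E\xi^2)G_s\ge\tfrac12UG_s-O(Z/U).$$

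Also $E[UG_s]\ge B(r)$. Use (3.2), and in the term containing $G_{ss}$ discard the event that $Z$ exceeds a large multiple of $\Lambda$. For $r\ge r_1$, where $r_1$ is a large multiple of $\Lambda$, we obtain

$$B(r)\ll r\Lambda^3/\lambda+(\Lambda/r)B(4r).$$

The number $B^*=\sup_{r\ge r_1}B(r)/r$ is finite because $B\le1$. If $r_1/\Lambda$ is a sufficiently large absolute constant, the last inequality gives $B^*\le O(\Lambda^3/\lambda)+B^*/2$. This proves the lemma for $r\ge r_1$. For smaller $r$ use monotonicity. ∎

Fix $a$, and let $\chi=1\{|W-a|\le A_0Z^2/\sqrt U\}$. Choose the absolute constant $A_0\ge1$ so large that, when $\chi=0$, all the values $s/\sqrt u$ in (3.5) lie on one side of $a$.

Call a random variable *negligible* if, for some absolute $p$, it is

$$O\big(Z^p\{U^{-1}+\chi U^{-1/2}+\delta\}\big).$$

By (3.2) and Lemmas 3.1(c) and 3.3, its expectation is $O(\Lambda^A/\lambda+\delta)$, uniformly in $a$. We write $\approx$ between numbers whose difference is of this order. Note that $Z^p\sqrt{\delta/U}$ is negligible, since $\sqrt{\delta/U}\le\delta+U^{-1}$. Derivatives at $a$ are taken from the right.

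**LEMMA 3.4.** *Let $F$ be continuous on the line and $C^2$ away from $a$, with $|F|+|F'|+|F''|\ll(1+|w|)^3$ there. Then*

$$E\big[(V-N\sigma^2)F(W)/U\big]\approx E[\kappa F'(W)],\qquad E[\kappa WF(W)]\approx E[\kappa F'(W)]. \tag{3.7}$$

PROOF. For the first relation take $\eta=v-\sigma^2$ and $G^0=u^{-1}F(s/\sqrt u)$. For the second take $\eta=\xi$ and $G^0=zu^{-2}F(s/\sqrt u)$. In both cases put

$$G(s,u,z)=\tfrac12\int_{-1}^1G^0(s+t,u,z)\,dt .$$

Then $G$ is $C^1$, and $G_{ss}=\{G^0_s(s+1,u,z)-G^0_s(s-1,u,z)\}/2$ for almost every $s$. On the range (3.5), the oscillation of $F'$ is $O(Z^4U^{-1/2}+Z^3\chi)$. Therefore

$$\langle G\rangle\ll Z^3U^{-1},\qquad \langle G_s\rangle+|G-G^0|\ll Z^3U^{-3/2},$$

$$D_G+|G_s-G^0_s|\ll Z^4(U^{-2}+\chi U^{-3/2}).$$

The variable on the right of (3.6) is thus negligible, and so is $(N+1)(E\eta)G$. Since $|M|\le Z\sqrt U$ and $(N+1)|E\eta\xi|\ll ZU$, we may replace $G$ by $G^0$ in the other two terms. This gives

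$$E[MG^0]\approx E[(N+1)(E\eta\xi)G^0_s].$$

By (3.3), the variable on the right differs negligibly from $\kappa F'(W)$ in both cases. ∎

PROOF OF THEOREM 3.1. We iterate Stein's method, as Barbour (1986) did for fixed sample sizes. Let $g(w)=(a-w)^+$, let $\zeta$ be standard normal, and let $f$ be the bounded solution of

$$f'(w)-wf(w)=g(w)-Eg(\zeta).$$

For a 1-Lipschitz $g$, each of $|f|,|f'|,|f''|$ is at most $2$ (Chen, Goldstein and Shao 2011, Lemma 2.4). Away from $a$ we have $f''=f+wf'+g'$ and $f'''=2f'+wf''$.

Take $G(s,u)=u^{-1/2}f(w)$ with $w=s/\sqrt u$. Then

$$G_s=\frac{f'}u,\qquad G_{ss}=\frac{f''}{u^{3/2}},\qquad G_u=-\frac{f+wf'}{2u^{3/2}},$$

and hence

$$uG_s-sG=g(w)-Eg(\zeta),\qquad G_u+\tfrac12G_{ss}=\frac{g'(w)}{2u^{3/2}}, \tag{3.8}$$

$$G+sG_s+uG_u-\tfrac u2G_{ss}=-\frac{g'(w)}{2\sqrt u}. \tag{3.9}$$

By (3.5), the oscillations of $G$ and $G_s$ on $\mathcal B$ are $O(Z/U)$ and $O(ZU^{-3/2})$. Those of $G_u$ and $G_{ss}$ are $O(e)$, where $e=Z^2U^{-2}+\chi U^{-3/2}$. The variable $ZUe$ is negligible.

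We now expand both terms on the right of (3.4), with $\eta=\xi$. Let $E'$ integrate over $\omega'$ only. Taylor's formula gives

$$(N+1)E'[\xi'G(Y+y')]=(N+1)\big\{(E\xi)G+(E\xi^2)G_s+\tfrac12(E\xi^3)G_{ss}+(E\xi v)G_u\big\}+O(ZUe).$$

We have $(N+1)E\xi^2=U-(V-N\sigma^2)+O(1+\delta ZU)$. By (3.3) and (3.8), the last display therefore differs negligibly from

$$UG_s-(V-N\sigma^2)f'(W)/U+\tfrac12\kappa g'(W).$$

Expanding each difference in $H$ about $Y^+$ gives

$$H=G(Y^+)+SG_s(Y^+)+VG_u-\tfrac12QG_{ss}+O(ZUe).$$

By (3.3) and (3.9), $H$ differs negligibly from $-g'(W)/(2\sqrt U)$. This is the source of the weight $1/2$.

Insert these expressions in (3.4). Using (3.8), and the first relation in (3.7) with $F=f'$, we find

$$E\Big[g(W)+\frac{\xi_{N+1}}{2\sqrt U}g'(W)\Big]-Eg(\zeta)\approx E\big[\kappa\{f''(W)-\tfrac12g'(W)\}\big]. \tag{3.10}$$

Put

$$T=W+\frac{\xi_{N+1}}{2\sqrt U}+\frac\kappa6(2W^2+1).$$

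Then $|T-W|\le Z^2/\sqrt U$. The difference $g(T)-g(W)-(T-W)g'(W)$ vanishes when $\chi=0$ and is always $O(Z^2/\sqrt U)$, so it is negligible. Thus (3.10) yields

$$Eg(T)-Eg(\zeta)\approx E\big[\kappa\{f''(W)+\tfrac13(W^2-1)g'(W)\}\big]. \tag{3.11}$$

Now let $F=\{(w^2+2)f'+wf\}/3$. It satisfies the conditions of Lemma 3.4, and

$$F'-wF=f''+\tfrac13(w^2-1)(f''-wf'-f)=f''+\tfrac13(w^2-1)g'.$$

By the second relation in (3.7), the right side of (3.11) is $\approx0$. As this holds uniformly in $a$, we get $\Delta(T)\ll\Lambda^A/\lambda+\delta$.

Finally let $R=\hat S-S-\xi_{N+1}/2$. On $\{U\ge6,\ |R|\le1\}$,

$$\frac{\hat S}{\hat V^{1/2}}=W+\frac{\xi_{N+1}}{2\sqrt U}+O\Big(\frac ZU+\frac{|R|}{\sqrt U}\Big),\qquad\frac{\hat\Gamma}{\hat V^{3/2}}=\kappa+O(U^{-3/2}).$$

On this event, therefore, $|\Psi(\hat S,\hat V,\hat\Gamma)-T|\ll Z^3/U+|R|$. Since $P[U<6]\le6/\lambda$, (2.6) and (3.2) complete the proof. ∎

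For transitions from a single state we obtain a bound with absolute constants.

**THEOREM 3.2.** *Consider any time-homogeneous Markov sequence on a countable space, and fix a state $x$. Let $|\psi|\le1$ have mean zero and variance $\sigma^2>0$ under $P(x,\cdot)$. Let $\xi_1,\dots,\xi_J$ be the successive values $\psi(X_i)$ with $i\le n$ and $X_{i-1}=x$. Put*

$$T=\Psi\Big(\sum_{j<J}\xi_j+\tfrac12\xi_J,\ \sum_{j\le J}\xi_j^2,\ \sum_{j\le J}\xi_j^3\Big),$$

*with $T=0$ if $J=0$. Then*

$$\Delta(T)\ll E\,\frac{\log^A(2+\sigma^2J)}{1+\sigma^2J}.$$

PROOF. Condition on the time of the first visit to $x$. If it exceeds $n-1$, then $J=0$ and the claim is trivial. Otherwise build the rest of the sequence from independent excursions from $x$, possibly of infinite length. The number $N$ of excursions completed by time $n-1$ is a hereditary index, and $J=N+1$. Theorem 3.1 applies with $\delta=0$.

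By Markov's inequality, $\sigma^2J\le2\lambda$ with probability at least $1/2$. The function $\log^A(2+t)/(1+t)$ is decreasing up to a constant factor, so the conditional bound follows. Now average over the time of the first visit. ∎

## 4. Speed of Convergence to Normality of the Estimated Transition Density

In this section the implied constants depend only on $d,r_0,a_1,a_2,a_3$ and $\sup L$.

**THEOREM 4.1.** *For every time-homogeneous Markov sequence satisfying (2.1), every initial law, every $n$, and $K,L,h$ as in Section 2,*

$$\Delta(T_n)\ll\log^A(1/h)\;E\min\Big\{1,\ \frac1{h^dN_n^*}+h^\beta(h^dN_n)^{1/2}\Big\}. \tag{4.1}$$

*For $0<\rho\le1$ and an independent standard normal $\zeta$, the distribution function of $(T_n+\rho\zeta)/\sqrt{1+\rho^2}$ differs from $\Phi$ by at most a constant times $\rho^{-1}$ times the right side of (4.1).*

We use the splitting of Nummelin (1978) and Athreya and Ney (1978). Let $\nu$ be the uniform law on the shell $r_0/2<|u'-y|\le r_0$. By (2.1) there is a constant $\varepsilon\in(0,1/2]$ such that $P(u,\cdot)\ge\varepsilon\nu$ for $|u-x|\le h$. At each local step toss a coin with probability $\varepsilon$ of heads. Draw the next state from $\nu$ on heads, and from $(P(u,\cdot)-\varepsilon\nu)/(1-\varepsilon)$ on tails.

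A *cycle* consists of the steps up to and including the next head. The state drawn on that head is recorded only as the start of the next cycle. Since $h\le r_0/2$, a head gives $L_i=0$. Hence every $K_i$ and $L_i$ in a cycle is a function of that cycle alone.

The sequence can thus be built from independent cycles $\omega_0,\omega_1,\dots$, where $\omega_0$ starts from the initial law and the others start from $\nu$. Their lengths $\tau_j$ may be infinite, in which case the later cycles are unused. The number $D_j$ of local steps in $\omega_j$ satisfies

$$P[D_j>k]\le(1-\varepsilon)^k. \tag{4.2}$$

Let $\mathcal F_i$ contain the states and coins up to step $i$. At a local step, (2.1) gives

$$E[L_i|\mathcal F_{i-1}]=h^d\{\theta+O(h^\beta)\},\qquad h^d\ll E[L_i^2|\mathcal F_{i-1}]\ll h^d. \tag{4.3}$$

With sums over the whole of $\omega_1$, define

$$\theta_h=\frac{E\sum K_iL_i}{h^dE\sum K_i},\qquad b_h=|\theta_h-\theta|+h^{2d},$$

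taking $\theta_h=\theta$ if the denominator is zero. Whether a step belongs to the cycle is known before that step. So (4.3) gives $b_h\ll h^\beta$.

Let $\sum'$ denote summation over the first $\ell$ local steps of a cycle. Put $e_i=K_i(L_i-h^d\theta)$ and $b=\ell(\sup L+a_2)$, and define

$$\xi=b^{-1}{\sum}'e_i,\qquad v=b^{-2}{\sum}'K_i^2L_i^2,\qquad\gamma=b^{-3}{\sum}'K_i^3L_i^3 .$$

Then $|\xi|\le1$ and $0\le\gamma\le v\le1$. For a cycle started from $\nu$ write $\sigma^2=Ev$ and $k_2=E\sum'K_i^2$.

**RESULT 4.1.** *We have $h^dk_2\ll b^2\sigma^2\ll h^dk_2$, and*

$$\begin{aligned}
|E\xi|&\ll\ell b_hh^{d/2}\sigma+(1-\varepsilon)^\ell,\\
|E\xi^2-\sigma^2|&\ll(h^d+\ell h^{d/2+\beta})\sigma^2,\\
|E\xi^3-E\gamma|+|E\xi v-E\gamma|&\ll\ell^2h^{d/2}\sigma^2 .
\end{aligned}$$

PROOF. The first assertion follows from (4.3).

Over the whole cycle, $E\sum e_i=h^d(\theta_h-\theta)E\sum K_i$. By (4.2), passing from $\sum$ to $\sum'$ changes each side by $O((1-\varepsilon)^\ell)$. Also $E\sum'K_i\le(\ell k_2)^{1/2}$. This gives the bound for $E\xi$.

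Put $\bar e_i=K_i(L_i+h^d\theta)$, which dominates both $|e_i|$ and $K_iL_i$. By (4.3) and the Cauchy-Schwarz inequality,

$$E{\sum}'K_i\bar e_i\ll h^dk_2,\qquad E{\sum_{i<j}}'\bar e_iK_j\le\ell\Big(k_2\,E{\sum}'\bar e_i^2\Big)^{1/2}\ll\ell h^{d/2}k_2. \tag{4.4}$$

Expand $b^2(\xi^2-v)$. Each diagonal term is $O(h^dK_i\bar e_i)$. For $i<j$, the conditional mean of $e_ie_j$ given $\mathcal F_{j-1}$ is $O(h^{d+\beta}\bar e_iK_j)$. Now (4.4) gives the bound for $E\xi^2$.

In the same way, $b^3(\xi^3-\gamma)$ and $b^3(\xi v-\gamma)$ are both

$$O\Big(h^d{\sum}'K_i\bar e_i+\ell{\sum_{i<j}}'\bar e_i\bar e_j\Big).$$

Since $E[\bar e_j|\mathcal F_{j-1}]\ll h^dK_j$, (4.4) gives the last bound. ∎

PROOF OF THEOREM 4.1. We prove the finer inequality

$$\Delta(T_n)\ll\ell^A\{h^d+h^{d/2+\beta}+E\mathcal E\},\qquad\mathcal E=\min\Big\{1,\frac1{h^dN_n^*}+b_h(h^dN_n)^{1/2}\Big\}. \tag{4.5}$$

Since $N_n^*\le N_n$, the minimum in (4.1) is always at least $h^\beta$. As $b_h\ll h^\beta$, (4.5) implies (4.1). The last assertion of the theorem then follows from Lemma 2.1.

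*Step 1: reductions.* We bound $\Delta$ conditionally on $\omega_0$ and average at the end. Write $E_0$ and $P_0$ for conditional expectation and probability. By the choice of $\ell$,

$$(1-\varepsilon)^\ell\ll h^{6d}. \tag{4.6}$$

We may therefore assume $D_0\le\ell$. If $\tau_0>n$, then $N_n^*\le\ell$ and $\mathcal E\ge1/\ell$, so the conditional form of (4.5) is trivial. Otherwise

$$N=\max\{k:\tau_1+\dots+\tau_k\le n-\tau_0\}$$

is a hereditary index. Put $m=E_0(N+1)\le n+1$ and $\lambda=m\sigma^2$.

Every completed cycle contains a local step, so $N_n\ge N$. If $m\ge4$, Lemma 3.1(a) gives $P_0[N\ge m/4]\ge1/2$. For $m<4$ use $b_h\ll h^\beta$. In either case

$$\min\{1,b_h(h^dm)^{1/2}\}\ll E_0\mathcal E+h^{d/2+\beta}. \tag{4.7}$$

If $m>h^{-5d}$, the left side is $1$ and the claim is again trivial. So assume $m\le h^{-5d}$. Then $\log(2+\lambda)\ll\ell$ and $m(1-\varepsilon)^\ell\ll h^d$.

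By Wald's identity and Result 4.1,

$$E_0[h^dN_n^*]\le h^d\{\ell+mk_2+mE(D_1-\ell)^+\}\ll\ell^2(1+\lambda).$$

Markov's inequality now gives

$$(1+\lambda)^{-1}\ll\ell^2E_0\mathcal E. \tag{4.8}$$

We may thus also assume $\lambda\ge1$, so that $1/\sigma\le\sqrt m$. By Result 4.1, the quantity $\delta$ of Theorem 3.1 satisfies

$$\delta\ll\ell^4\{b_h(h^dm)^{1/2}+h^d+h^{d/2+\beta}\}. \tag{4.9}$$

*Step 2: the two ends of the record.* Let $\hat S,\hat V,\hat\Gamma$ be the three sums in (2.4), divided by $b,b^2,b^3$ respectively. Then $T_n=\Psi(\hat S,\hat V,\hat\Gamma)$.

Let $\mathcal G$ be the event that $D_j\le\ell$ for $1\le j\le N+1$. By Wald's identity,

$$P_0[\mathcal G^c]\le m(1-\varepsilon)^\ell\ll h^d.$$

On $\mathcal G$, only the cycles $0$ and $N+1$ contribute to $\hat V-V$ and $\hat\Gamma-\Gamma$. Both differences are then at most $2$ in absolute value.

On $\mathcal G$, all the observed local steps of cycle $N+1$ have weight $1/2$. So $R=\hat S-S-\xi_{N+1}/2$ involves at most $3\ell$ local steps, which lie in

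(i) cycle $0$;

(ii) the last $\ell$ of the cycles $1,\dots,N$; or

(iii) the part of cycle $N+1$ after time $n$.

Let $\mathcal H$ be the event that one of these three pieces contains a hit. On $\mathcal G\setminus\mathcal H$ each step involved has $|e_i|\le a_2h^d$, so $|R|\le3h^d$.

A local step is a hit with conditional probability $O(h^d)$. Given the past at any fixed time, the expected number of further local steps up to the next head is at most $1/\varepsilon$. Thus pieces (i) and (iii) contain a hit with unconditional probability $O(h^d)$.

Given $\omega_0$ and $N$, the cycles $1,\dots,N$ are exchangeable. For $j\le\ell$, therefore,

$$P_0[N\ge j,\ \omega_{N-j+1}\text{ contains a hit}]=P_0[N\ge j,\ \omega_1\text{ contains a hit}]\ll h^d.$$

Hence $P[\mathcal H]\ll\ell h^d$.

*Step 3: conclusion.* Off $\mathcal G$, replace $(\hat S,\hat V,\hat\Gamma)$ by $(S+\xi_{N+1}/2,V,\Gamma)$. By (2.6) this changes the conditional value of $\Delta$ by $O(h^d)$. Theorem 3.1, (4.7)–(4.9) and $\Delta\le1$ now bound that value by a constant times

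$$\ell^A\{E_0\mathcal E+h^d+h^{d/2+\beta}\}+P_0[\mathcal H].$$

Averaging over $\omega_0$ proves (4.5). ∎

## 5. The $G_2$ Case and the Sharpness of the Rate

For stationary sequences the bound can be written in terms of $n$ and $h$.

**THEOREM 5.1.** *Let $\{X_i\}$ be a real stationary $G_2$-sequence. Suppose that its stationary density $\pi$ is positive and Lipschitz near $x$, and that its transition density is positive and $C^2$ near $(x,y)$. Let $K$ and $L$ be as in Section 2 and even, with $\int K>0$. Then for small $h$, with a constant depending on the sequence and the kernels,*

$$\Delta(T_n)\ll\log^A(1/h)\{(nh^2)^{-1}+n^{1/2}h^3+h\}.$$

*In particular, for $\tau>0$, $h=n^{-1/3}$, $\rho=n^{-\tau/2}$ and an independent standard normal $\zeta$,*

$$\sup_t\Big|P\Big[\frac{T_n+\rho\zeta}{\sqrt{1+\rho^2}}\le t\Big]-\Phi(t)\Big|=O(n^{-1/3+\tau}).$$

PROOF. By (1.1) the sequence is ergodic, so all cycles are finite. For fixed $h$, the ratio $\sum K_iL_i/(h\sum K_i)$ tends to $\theta_h$ along the ends of cycles, by the strong law. The ergodic theorem identifies the limit:

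$$\theta_h=\frac{\iint K(s)L(t)\,p(y+ht|x+hs)\,\pi(x+hs)\,ds\,dt}{\int K(s)\pi(x+hs)\,ds}=\theta+O(h^2).$$

Thus $b_h\ll h^2$. Also $EN_n\ll nh$ and $EN_n^*\gg nh$, while (1.1) gives $\operatorname{Var}N_n^*\ll nh$. By Chebyshev's inequality, $P[N_n^*\le EN_n^*/2]\ll(nh)^{-1}$. Substitute in (4.5) with $d=\beta=1$, and apply Lemma 2.1. ∎

Let $T_n^{(w)}$ denote (2.4) with the weight $1/2$ replaced by a fixed $w\in[0,1]$.

**THEOREM 5.2.** *Let $h\to0$ and $\lambda=h^{-1/2}$. There are kernels and two families of real Markov sequences and sample sizes, satisfying (2.1) with fixed constants, for which the right side of (4.1) is $O(\lambda^{-1}\log^A\lambda)$ and the following hold.*

*(a) In the first family, $\Delta(T_n)\gg\lambda^{-1}$ and $\sup_t|P[T_n\le t]-\Phi(t)|\gg\lambda^{-1/2}$.*

*(b) In the second family, $\Delta(T_n^{(w)})\gg\lambda^{-1/2}$ for each $w\ne1/2$, with a constant depending on $w$.*

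PROOF. Take $X_0=x=0$, $y=3$, $K(0)=1$ and $L=\frac121_{[-1,1]}$. From $[-1,1]$ the sequence jumps to a uniform point of $[5/2,7/2]$. The points of $[3,3+q)$ are absorbing, and all other points lead to $0$. Then (2.1) holds with $p\equiv1$ and $\beta=1$, and $N_n^*=N_n$. If $J$ is the number of hits, then

$$T_n=\Psi(s,J,J),\qquad s=\sum_{\text{local }i\le n}w_i(1\{i\text{ is a hit}\}-2h).$$

(a) Take $q=0$ and $n=2\lceil h^{-3/2}\rceil$. Then $N_n=n/2$, and the minimum in (4.1) is $O(1/\lambda)$. Put $\mu=2h(N_n-\ell/2)$, which is of order $\lambda$. Outside an event of probability $O(\ell h+1/\lambda)$, we have $s=J-\mu$ and $J\ge\mu/2$.

For $j\ge\mu/2$ and small $h$, the value $\Psi(j-\mu,j,j)$ can lie in $[0,1]$ only if $t=(j-\mu)/\sqrt j$ has $|t|\le2$. In that range, raising $j$ by one raises $t$ by an amount of order $\lambda^{-1/2}$ and changes the other terms of (2.3) by $O(1/\lambda)$.

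Hence $[0,1]$ contains an interval of length of order $\lambda^{-1/2}$ in which $T_n$ falls with probability $o(\lambda^{-1/2})$. Comparing the values of $P[T_n\le t]-\Phi(t)$ at its ends gives the second bound. Comparing the integrals over its two halves gives the first.

(b) Take $q=h^{3/2}$ and $n\ge h^{-2}$. The number of local steps up to absorption is geometric with mean $1/q$, so the expectation in (4.1) is $O(\lambda^{-1}\log\lambda)$. The number of hits up to absorption is geometric with mean $2\lambda$.

Outside an event of probability $O(\ell h)$, absorption occurs by time $n$ and the absorbing step is the only hit among the last $\ell$ local steps. Changing the weight to $w$ then changes $s$ by $(w-\frac12)\{1+O(\ell h)\}$. By the monotonicity of $\Psi$, the difference $T_n^{(w)}-T_n$ has the sign of $w-\frac12$.

By Theorem 4.1 and Lemma 2.1, $T_n$ is asymptotically standard normal. So with probability bounded away from zero, $T_n\in[1/3,2/3]$ and $J$ is of order $\lambda$. On this event $|T_n^{(w)}-T_n|$ is of order $\lambda^{-1/2}$. The integrals of the two distribution functions over $[0,1]$ therefore differ by at least a constant times $\lambda^{-1/2}$. Since $\Delta(T_n)=o(\lambda^{-1/2})$, the claim follows. ∎

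## 6. Concluding Remarks

Since $T_n$ is monotone in $\theta$, Theorem 4.1 gives one-sided and two-sided confidence limits. Computing them requires no regeneration times, mixing coefficients or return-time indices. The perturbation multiplies the standard error by $\sqrt{1+\rho^2}$. By Theorem 5.2(a), it cannot simply be omitted if accuracy beyond the Berry-Esséen order is wanted at every level.

The rate $n^{-1/3+\tau}$ of Theorem 5.1 may be compared with the rate $n^{-1/10+\tau}$ of Basu and Sahoo (1998) and with the rate $n^{-1/7}(\log n)^3$ that they conjectured. Our result concerns a corrected statistic at a smaller bandwidth, which gives longer intervals, so it is not a proof of their conjecture. At $h=n^{-1/5}$ the bias alone is in general of order $n^{-1/10}$ in standard units.

We have treated one point $(x,y)$, bounded kernels of compact support and a non-random bandwidth, and we have not optimized the powers of the logarithm. The corresponding second-order statements for several points jointly, and for data-driven bandwidths, are not proved here.
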